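\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{aplemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{When Parallel Clusters Can Be Learned Without Labels:\\ An Identification Dichotomy and Root-$n$ Inference in the Clusterwise Index Distribution Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines when latent clusters with a common slope, differing in their intercepts and treatment effects, can be learned from unlabeled data. The conditional distribution of the response, the membership probabilities, and the number of clusters are all unknown, and the clusters may overlap. We prove a dichotomy for any number of clusters, assuming a linearly independent response family and a sufficiently long index range. If the membership probabilities are analytic and the intercepts avoid finitely many hyperplanes, then either the data follow a one-cluster model exactly, or the number of clusters and all index coefficients are identified. With two or more treatment groups, the second alternative always holds, and continuity can replace analyticity. The proof recovers the intercepts from the dimension of the span of the conditional distributions over a finite sumset of index values. Under further regularity conditions, the same construction gives a consistent estimator of the number of clusters and a root-$n$ asymptotically normal estimator of the coefficients. When the membership probabilities are also linearly independent along level sets of the index, a plug-in clustering rule attains the Bayes risk on an interior region.
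\end{abstract}

\section{Introduction}

Studies of housing prices, exercise capacity, and response to therapy often posit subpopulations that share most covariate effects but differ in baseline level or in response to treatment. Teng and Chiang (2025) formalized this idea in the clusterwise index distribution (CID) model. Each cluster has its own linear index, one unknown conditional distribution links the index to the response, and membership depends on the covariates in an unknown way. In all of their simulations and data analyses, the continuous covariates have the same slope in every cluster. We call such clusters \emph{parallel}, and we ask when their number, their coefficients, and the optimal clustering rule can be learned from unlabeled observations.

One line of work assigns a coefficient to each subject and shrinks these coefficients toward a few centers. It includes the fusion penalty of Ma and Huang (2017) and the separation penalty of Teng and Chiang (2025); see also Teng et al.\ (2026) for a related index regression model. The theory for these two penalties compares a local minimizer with an oracle estimator that uses the labels. The revised version of Teng and Chiang (2025) explains that this minimizer lies in a neighborhood of the truth that cannot be verified from the data. It also notes that representations with different numbers of clusters may coexist. When clusters overlap, no statistic recovers all the labels (Remark \ref{rem:labels}), so inference must rest on the observable mixture distribution.

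Results for mixtures of regressions do not cover this setting. Xiang and Yao (2020) assume normal components. Hunter and Young (2012), Ma et al.\ (2021), and Kitamura and Laage (2018) allow unknown error distributions, but rely on additive errors and nonparallel regression functions. Pure shifts have been identified in location families through symmetry (Bordes et al., 2006; Hunter et al., 2007) or serial dependence (Gassiat and Rousseau, 2016). General components have been identified through separation (Aragam et al., 2020). Closest to our setting, Henry et al.\ (2014) showed that variation in the weights with the components held fixed generally gives only partial identification. Jochmans et al.\ (2017) restored point identification for two components by tail restrictions.

We show that the common index makes such restrictions unnecessary. There is an evident obstruction: without treatment groups, membership probabilities that depend only on the index are absorbed by the unknown distribution, and the data follow a one-cluster model. Our first result is that, for generic intercepts and under the conditions stated below, this is the only obstruction. Second, we estimate the number of clusters consistently and the coefficients at the parametric rate, with valid standard errors. These estimators smooth in one dimension only and never estimate the membership probabilities. Third, we give a condition under which the Bayes clustering rule can also be learned.

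The main new tool is an inverse theorem for the dimension spanned by the conditional distributions over a sumset of index values (Lemma \ref{lem:inverse}). Several other ingredients have precedents. Kasahara and Shimotsu (2014) and Kwon and Mbakop (2021) count mixture components through ranks. Linear relations between shifted outputs underlie blind identification of time-invariant channels (Xu et al., 1995; Pei\'c Tukuljac et al., 2018), whereas our weights may vary with the index. Our correction step uses left and right null spaces, as in tests of rank (Robin and Smith, 2000), together with sample splitting (Schick, 1986).

Section 2 describes the model. Section 3 presents the identification, estimation, and clustering results. Section 4 applies them to the simulation designs of Teng and Chiang (2025), and Section 5 discusses their scope. The assumptions and proofs are in the Appendix.

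\section{Modeling Parallel Clusters and Their Membership}

We observe independent copies $\{(X_i,T_i,Y_i)\}_{i=1}^n$ of $(X,T,Y)$. Here $Y$ is a real response, $X\in\mathbb{R}^p$ contains the continuous covariates, and $T\in\{1,\dots,\tau\}$ is a treatment group. The case $\tau=1$ has no treatment. The cluster variable $C\in\{1,\dots,k\}$ is unobserved.

\subsection{The Parallel Clusterwise Index Distribution Model}

The conditional distribution of $Y$ in Cluster $\ell$ is $G(y,a_{t\ell}+\beta^\top x)$, where $G(\cdot,s)$ is an unknown distribution function for each $s$. With $\pi_{t\ell}(x)=P(C=\ell\mid X=x,T=t)$, the observable distribution is
\begin{equation}
F(y\mid x,t)=\sum_{\ell=1}^k\pi_{t\ell}(x)\,G\big(y,a_{t\ell}+\beta^\top x\big).\label{eq:model}
\end{equation}
We normalize $\beta_1=1$ and $a_{11}=0$. Permuting labels within a treatment group leaves (\ref{eq:model}) unchanged, so we order the clusters by $a_{t1}<\dots<a_{tk}$.

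Fix an upper bound $\bar k$ for $k$, a constant $B>0$, and a compact set $\mathcal{B}\subset\{b\in\mathbb{R}^p:b_1=1\}$. Let $\mathcal{A}_j$ be the set of $\tau\times j$ arrays $c$ with $c_{11}=0$, entries in $[-B,B]$, and strictly increasing rows. A \emph{representation of order $j$} is a model of the form (\ref{eq:model}), with coefficients $(b,c)\in\mathcal{B}\times\mathcal{A}_j$, that generates the law of the data. Its distribution $G'$ and its membership probabilities need only be measurable. We call $(k,\beta,a)$ \emph{identified} if every representation of order $j\le k$ has $(j,b,c)=(k,\beta,a)$.

Only covariates in a bounded open convex set $\mathcal{X}_0$ are used. After a translation of $X$, we require that it contain the segment
\begin{equation}
\{(u,0,\dots,0)^\top:|u|\le\varrho\},\qquad \varrho=3\bar k\tau B+v_0,\label{eq:segment}
\end{equation}
for some fixed $v_0>0$. A \emph{slice} is a set $\mathcal{X}_0\cap\{x:\beta^\top x=u\}$.

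\subsection{Membership Variation and Generic Intercepts}\label{sec:graph}

Call $i=(t,\ell)$ a \emph{cell}, and write $t(i)=t$, $a_i=a_{t\ell}$, and $\pi_i=\pi_{t\ell}$. The \emph{contrast graph} has the cells as vertices. If $\tau\ge2$, two cells are adjacent when they belong to different treatment groups. If $\tau=1$, cells $i$ and $l$ are adjacent when $\pi_i/\pi_l$ is nonconstant on the slice at $u$ for a dense set of $u\in(-\varrho,\varrho)$. The graph is always connected when $\tau\ge2$. When $\tau=1$, it can be connected even if the $k$ membership probabilities span only two dimensions.

For arrays of equal size, let $m\cdot c=\sum_{t,\ell}m_{t\ell}c_{t\ell}$. A \emph{contrast} is a nonzero integer array whose rows each sum to zero. We call $c$ \emph{$L$-free} if $m\cdot c\ne0$ for every contrast with $\|m\|_1\le L$. We assume that $a$ is $m_1$-free, where $m_1$ depends only on $(\bar k,\tau)$. This excludes finitely many hyperplanes, which do not depend on $G$ or on the membership probabilities. For $k=2$ and $\tau=1$ it excludes nothing. Some exclusion is necessary in general: constant membership probabilities with a treatment effect common to all clusters give a one-cluster model.

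\section{Identification and Estimation with Cluster Selection}

We regard distribution functions as elements of $H=L^2(\nu)$, where $\nu$ is the standard normal law, and write $G_s=G(\cdot,s)$ and $F_{x,t}=F(\cdot\mid x,t)$. Assumptions A1--A6 are listed in Appendix \ref{app:assume}. The main condition on $G$ is that the functions $G_s$ be linearly independent. This is the classical condition for identifying finite mixtures from a \emph{known} family (Yakowitz and Spragins, 1968).

\subsection{The Identification Dichotomy}

\begin{thm}\label{thm:id}
Under assumptions A1--A3, the following statements hold.
\begin{enumerate}
\item[(i)] If the contrast graph is connected, and in particular if $\tau\ge2$, then $(k,\beta,a)$ is identified.
\item[(ii)] If $\tau=1$ and the membership probabilities are functions of $\beta^\top x$, then there is a representation of order one. If, in addition, $Y$ has conditional densities with $f(y\mid x)\le\Lambda f(y\mid x')$ for a constant $\Lambda$, all $y$, and all $x,x'$ in the support of $X$, then there is a representation with coefficients $(\beta,c)$ for every $j$ and every $c\in\mathcal{A}_j$.
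\item[(iii)] Suppose that $k\ge2$ and the membership probabilities are real analytic on $\mathbb{R}^p$. Then exactly one of (i) and (ii) applies. Thus $(k,\beta,a)$ is identified if and only if the data do not follow a one-cluster model.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix \ref{app:id}.\end{proof}

In case (ii), no test of the one-cluster model has power above its size. The last assertion of (ii) also explains why we define the number of clusters as the smallest possible order. The revised version of Teng and Chiang (2025) favors the largest admissible order, but without further restrictions on $G$ a largest order need not exist.

The proof of (i) supplies the criterion used for estimation. Let $V_t(b,u)$ be the closed linear span of $\{F_{x,t}:x\in\mathcal{X}_0,\ b^\top x=u\}$. For a candidate order $j$, let $\Sigma$ be the set of nonnegative integer $\tau\times j$ arrays whose row sums all equal $N=3j$. Define $\Sigma_t$ in the same way, except that row $t$ sums to $N-1$. Put
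\[
W(v;b,c)=\sum_{t=1}^\tau\sum_{\alpha\in\Sigma_t}V_t(b,v+\alpha\cdot c),\qquad R_j=|\Sigma|=\binom{4j-1}{j-1}^{\tau}.
\]
At the true parameter, $W$ lies in the span of $\{G_{v+\alpha\cdot a}:\alpha\in\Sigma\}$. Hence $(j,b,c)=(k,\beta,a)$ satisfies
\begin{equation}
\dim W(v;b,c)\le R_j\quad\text{for all }|v|\le v_0.\label{eq:rank}
\end{equation}
This inequality involves only observable quantities. We prove a converse: if $c$ is $m_0$-free, where $m_0=12\bar k\tau$, then (\ref{eq:rank}) forces $b=\beta$ and forces $c$ to contain a translate of $a$, row by row.

\begin{rem}\label{rem:full}
Assumption A3 is not needed for identification if, in every treatment group, the $k$ membership probabilities are linearly independent on almost every slice. This covers, for example, equally spaced intercepts. The proof is at the end of Appendix \ref{app:id}.
\end{rem}

\subsection{Selecting the Number of Clusters and Estimating the Coefficients}\label{sec:est}

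Let $\chi$ be a smooth function that is positive on $\mathcal{X}_0$ and zero elsewhere. Define $\iota(y)=I(y\le\cdot)\in H$, and let $\psi(x)\in L^2([0,1]^p)$ be the function $z\mapsto\chi(x)\exp(x^\top z)$. Let $K$ be a symmetric, continuously differentiable density supported on $[-1,1]$. Set $K_h=K(\cdot/h)/h$, $h=n^{-1/3}$, and $\epsilon_n=n^{-1/3}\log n$.

Split the sample into halves with empirical measures $\mathbb{P}_1$ and $\mathbb{P}_2$, and define the operators
\begin{align*}
\widehat M_t(b,u)&=\mathbb{P}_1\big[I(T=t)K_h(b^\top X-u)\,\iota(Y)\otimes\psi(X)\big],\\
\widehat\MM_j(v;b,c)&=\big[\widehat M_t(b,v+\alpha\cdot c)\big]_{1\le t\le\tau,\ \alpha\in\Sigma_t}.
\end{align*}
The blocks in the second line are placed side by side. The population version of this operator has range dense in $W(v;b,c)$. Write $\sigma_r$ for the $r$th largest singular value, and define
\[
\sep(c)=\min\big(\{v_0\}\cup\{|m\cdot c|:m\text{ is a contrast},\ \|m\|_1\le m_0\}\big).
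\]
Let $\theta$ collect the unknown entries of $(b,c)$, with true value $\theta^{\rm o}$. The procedure has three steps.

\medskip\noindent\textbf{Step 1 (selection).} For each $j\le\bar k$, take a finite $n^{-1}$-net of $\mathcal{B}\times\mathcal{A}_j$. Accept a point of the net if $\sep(c)>0$ and
\[
\sup_{|v|\le v_0}\sigma_{R_j+1}\big(\widehat\MM_j(v;b,c)\big)\le\epsilon_n.
\]
Let $(\hat k,\tilde\beta,\tilde a)$ minimize $j+1/\sep(c)$ over the accepted points, and let $\tilde\theta$ be its coefficient vector.

\medskip\noindent\textbf{Step 2 (linearization).} Put $\widetilde\MM(v)=\widehat\MM_{\hat k}(v;\tilde\theta)$ and $\tilde\kappa_r(v)=(\sep(\tilde a)-2|v|)_+\,\sigma_r(\widetilde\MM(v))$. Let $\tilde r$ be the largest $r$ with $\sup_v\tilde\kappa_r(v)>n^{-1/4}$, and set
\[
\tilde w=\big(\tilde\kappa_{\tilde r}-\tfrac12\sup\tilde\kappa_{\tilde r}\big)_+ .
\]
Let $\widetilde P(v)$ and $\widetilde Q(v)$ project onto the leading $\tilde r$ left and right singular vectors of $\widetilde\MM(v)$. With $\delta_n=\epsilon_n^{1/3}$, define for each coordinate direction $d$
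\[
\widetilde E_d(v)=\frac{\widehat\MM_{\hat k}(v;\tilde\theta+\delta_nd)-\widehat\MM_{\hat k}(v;\tilde\theta-\delta_nd)}{2\delta_n},\qquad
\widetilde D_d=(I-\widetilde P)\widetilde E_d(I-\widetilde Q),
\]
and extend both linearly in $d$. Denote the blocks of $\widetilde D_d$ by $\widetilde D_{d,t\alpha}$.

\medskip\noindent\textbf{Step 3 (correction).} Define a matrix $\widetilde J$ and a vector function $\tilde\xi$ by
\begin{align*}
d^\top\widetilde Jd'&=\int\tilde w(v)\big\langle\widetilde D_d(v),\widetilde D_{d'}(v)\big\rangle\,dv,\\
d^\top\tilde\xi(x,t,y)&=\sum_{\alpha\in\Sigma_t}\int K_h\big(\tilde\beta^\top x-\alpha\cdot\tilde a-v\big)\,\tilde w(v)\big\langle\widetilde D_{d,t\alpha}(v)\psi(x),\iota(y)\big\rangle\,dv,
\end{align*}
where operators carry the Hilbert--Schmidt inner product. Compute $\tilde\theta-\widetilde J^{-1}\mathbb{P}_2\tilde\xi$. Repeat the three steps with the halves exchanged, and let $\hat\theta$ be the average of the two results. The estimators are set arbitrarily if a step is undefined or the two selected orders differ.

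\begin{thm}\label{thm:est}
Under assumptions A1--A5,
\[
P(\hat k=k)\longrightarrow1\quad\text{and}\quad\sqrt n\big(\hat\theta-\theta^{\rm o}\big)\stackrel{d}{\longrightarrow}N\big(0,J^{-1}\E[\xi\xi^\top]J^{-1}\big)\quad\text{as }n\longrightarrow\infty,
\]
where $J$ and $\xi$ are given in (\ref{eq:Jxi}). The limiting variance is positive definite and is consistently estimated by $\widetilde J^{-1}\mathbb{P}_2[\tilde\xi\tilde\xi^\top]\widetilde J^{-1}$.
\end{thm}
\begin{proof}See Appendix \ref{app:est}.\end{proof}

The theorem includes the case $k=1$. Three derivatives suffice whatever the dimension of $X$, and no dimension reduction is imposed on the membership probabilities.

\subsection{Optimal Clustering}

The Bayes rule $C^{\rm B}$ maximizes $\pi_{t\ell}(x)g(y,a_{t\ell}+\beta^\top x)$ over $\ell$, where $g$ is the density of $G$. To learn it, we assume in A6 that the membership probabilities in the first treatment group are linearly independent on almost every slice. Then
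\begin{equation}
V_1(\beta,s)\cap V_1(\beta,s-a_{1k})=\spn\{G_s\}\label{eq:cap}
\end{equation}
for almost every $s$ such that both levels lie in $(-\varrho,\varrho)$. Indeed, the first space is spanned by $G_s$ and members of the family with larger indices, and the second by $G_s$ and members with smaller indices.

Let $\widehat\Pi(u)$ project onto the leading $\hat k$ left singular vectors of $\widehat M_1(\hat\beta,u)$. For a new point $(x,t,y)$, set $\hat s_\ell=\hat a_{t\ell}+\hat\beta^\top x$, and let $\hat z_\ell$ be a leading unit eigenvector of $\widehat\Pi(\hat s_\ell)+\widehat\Pi(\hat s_\ell-\hat a_{1\hat k})$. Let $\widehat F_{x,t}$ be the average of $\iota(Y_i)$ over observations with $T_i=t$ and $\|X_i-x\|\le n^{-1/(2p)}$, and let $\sum_\ell\hat\lambda_\ell\hat z_\ell$ be its projection onto the span of the $\hat z_\ell$. With $h'=1/\log n$, the rule $\widehat C$ maximizes
\begin{equation}
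\hat\lambda_\ell\int\hat z_\ell(y')\,\partial_yK_{h'}(y-y')\,dy'\label{eq:score}
\end{equation}
over $\ell$. Put $\mathcal{X}_1=\{x\in\mathcal{X}_0:|\beta^\top x|<\varrho-2B\}$.

\begin{thm}\label{thm:bayes}
Under assumptions A1--A6, all representations of order $k$ have the same membership probabilities and the same cluster-specific distributions for almost every $x\in\mathcal{X}_1$. Moreover, for a new observation,
\[
P\big(\widehat C\ne C,\ X\in\mathcal{X}_1\big)\longrightarrow P\big(C^{\rm B}\ne C,\ X\in\mathcal{X}_1\big)\quad\text{as }n\longrightarrow\infty.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:bayes}.\end{proof}

\begin{rem}
A condition beyond those of Theorem \ref{thm:est} is needed here. Take $k=3$, $\tau=2$, and positive constants $\pi_{t\ell}$ with $\sum_\ell\pi_{t\ell}\exp(\mathrm{i}\,\omega a_{t\ell})=0$ for $t=1,2$. For a suitable frequency $\omega$, such constants exist on an open set of arrays $a$. Adding $\cos(\omega s)q(y)$ to $g(y,s)$, where $q\ne0$, $\int q=0$, and $|q|\le\inf_sg(\cdot,s)$, changes the posterior probabilities but not the law of the data. The coefficients can therefore be root-$n$ estimable when $G$ is not identified.
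\end{rem}

\begin{rem}\label{rem:labels}
Bayes optimality cannot be strengthened to exact recovery. Given the data, the labels are independent. Hence any estimator returns the true partition with probability at most $k!\,\{P(C^{\rm B}=C)\}^n$, which tends to zero whenever the Bayes risk is positive.
\end{rem}

\section{Application to Existing Simulation Designs}

The results can be read against the three scenarios of Teng and Chiang (2025, Section 5.1).

In Scenarios I and II with covariate-independent membership, the clusters differ only in their intercepts. The data therefore follow a one-cluster CID model exactly. The same is true of Scenario II with covariate-dependent membership, because both of its logistic slope vectors are proportional to the common slope $(1,-1,1,-1,1)^\top/\sqrt5$. A criterion that reports two or three clusters in these designs does so equally often under a one-cluster model. Interpreting the reported groups as clusters requires an additional restriction on $G$, such as unimodality.

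In Scenario I with covariate-dependent membership, there are two clusters, and the membership probability is analytic and varies along slices. Fix a value of the binary covariate and take $\mathcal{X}_0$ in the region where the response function is smooth. Then Theorems \ref{thm:id}--\ref{thm:bayes} all apply.

Scenario III has three treatment groups. Theorems \ref{thm:id} and \ref{thm:est} cover designs of this form, under either membership mechanism, for all coefficients off finitely many hyperplanes. The particular gaps $1.5$, $1.7$, and $2.4$ used there satisfy a small integer relation, so they are not covered, although arbitrarily close values are.

\section{Discussion}

Parallel clusters become visible when something other than the index changes the mixture, either through the weights or through the treatment effects. For generic intercepts, such variation determines the number of clusters and permits root-$n$ inference. No parametric form, additive error, symmetry, or separation of the response distributions is required.

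The results have limits. Linear independence of the $G_s$ excludes responses with finitely many values. The length in (\ref{eq:segment}) and the exceptional hyperplanes are sufficient for the proof and have not been optimized. The limit theorems are pointwise in the underlying law, and we do not claim semiparametric efficiency. The search in Step 1 is expensive, and its finite-sample behavior has not been studied. Faster and efficient versions of the procedure, and a classification of the exceptional intercepts, remain open.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aragam, B., Dan, C., Xing, E. P., and Ravikumar, P. (2020). Identifiability of nonparametric mixture models and Bayes optimal clustering. \emph{Ann. Statist.} \textbf{48}, 2277--2302.
\item Bordes, L., Mottelet, S., and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} \textbf{34}, 1204--1232.
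\item Gassiat, E. and Rousseau, J. (2016). Nonparametric finite translation hidden Markov models and extensions. \emph{Bernoulli} \textbf{22}, 193--212.
\item Henry, M., Kitamura, Y., and Salani\'e, B. (2014). Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} \textbf{5}, 123--144.
\item Ho, N. and Nguyen, X. (2016). On strong identifiability and convergence rates of parameter estimation in finite mixtures. \emph{Electron. J. Stat.} \textbf{10}, 271--307.
\item Hunter, D. R., Wang, S., and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. \emph{Ann. Statist.} \textbf{35}, 224--251.
\item Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.} \textbf{24}, 19--38.
\item Jochmans, K., Henry, M., and Salani\'e, B. (2017). Inference on two-component mixtures under tail restrictions. \emph{Econometric Theory} \textbf{33}, 610--635.
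\item Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. \emph{J. R. Stat. Soc. B} \textbf{76}, 97--111.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Kwon, C. and Mbakop, E. (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. \emph{Ann. Statist.} \textbf{49}, 2178--2205.
\item Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 410--423.
\item Ma, Y., Wang, S., Xu, L., and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST} \textbf{30}, 429--444.
\item Nathanson, M. B. and Ruzsa, I. Z. (2002). Polynomial growth of sumsets in abelian semigroups. \emph{J. Th\'eor. Nombres Bordeaux} \textbf{14}, 553--560.
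\item Pei\'c Tukuljac, H., Deleforge, A., and Gribonval, R. (2018). MULAN: A blind and off-grid method for multichannel echo retrieval. arXiv:1810.13338.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} \textbf{22}, 1679--1706.
\item Robin, J.-M. and Smith, R. J. (2000). Tests of rank. \emph{Econometric Theory} \textbf{16}, 151--175.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} \textbf{14}, 1139--1151.
\item Teng, J.-C. and Chiang, C.-T. (2025). Unsupervised learning in a general semiparametric clusterwise index distribution model. arXiv:2509.24987. Revised as: A general semiparametric class-specific index distribution model with latent class memberships.
\item Teng, J.-C., Fan, S.-H., Chiang, C.-T., and Lim, A. (2026). Efficient estimation and consistent class number selection for semiparametric class-specific index regression. arXiv:2611.10401.
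\item Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} \textbf{12}, 99--111.
\item Xiang, S. and Yao, W. (2020). Semiparametric mixtures of regressions with single-index for model based clustering. \emph{Adv. Data Anal. Classif.} \textbf{14}, 261--292.
\item Xu, G., Liu, H., Tong, L., and Kailath, T. (1995). A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.} \textbf{43}, 2982--2993.
\item Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} \textbf{39}, 209--214.
\end{list}}

\appendix
\section{Appendix}

\subsection{Notation}\label{app:not}

For a candidate $c\in\mathcal{A}_j$ with $j\le\bar k$, write $R=R_j$ and
\[
S=\{v+\alpha\cdot c:\alpha\in\Sigma\},\qquad S_t=\{v+\alpha\cdot c:\alpha\in\Sigma_t\},\qquad\rho=\frac{N}{N+j-1}>\frac34 .
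\]
If $|v|\le v_0$, then $S_t\subset(-\varrho,\varrho)$. Let $e_i$ be the array with a one in cell $i$ and zeros elsewhere.

We count nonnegative integer arrays with prescribed row sums by the following rule. For $j\ge2$, lowering one row sum from $M$ to $M-1$ multiplies their number by $M/(M+j-1)$, and
\begin{equation}
\frac{M}{M+j-1}\le\rho\quad(0\le M\le N),\qquad\frac{M}{M+j-1}>\frac34\quad(M=N-1,N).\label{eq:count}
\end{equation}
For every $j\ge1$ we have $|\Sigma_t|=\rho R$.

By A2, a finite sum $\sum_s\lambda_sG_s$ can be identified with its coefficient function, whose arguments $s$ we call \emph{sites}. The elements of $V_t(\beta,u)$ are the sums $\sum_{i:t(i)=t}\lambda_iG_{u+a_i}$ in which $\lambda$ lies in the span of the vectors $(\pi_{t1}(x),\dots,\pi_{tk}(x))$ over the slice at $u$. We set $\lambda_l=0$ for cells $l$ outside row $t$.

A level $u$ is \emph{regular} if, for every ordered pair $(i,l)$ of adjacent cells, $V_{t(i)}(\beta,u)$ has an element with $\lambda_i\ne0$ and $\lambda_l=0$. When $\tau\ge2$, every $u\in(-\varrho,\varrho)$ is regular, by positivity of the membership probabilities. When $\tau=1$, such an element exists whenever $\pi_i/\pi_l$ is nonconstant on the slice, which is an open and dense condition on $u$. We call $v\in(-v_0,v_0)$ \emph{regular for $c$} if all points of $S_1,\dots,S_\tau$ are regular. These $v$ include a dense open subset of $(-v_0,v_0)$.

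\subsection{Assumptions}\label{app:assume}

The following assumptions are used for identification:
\begin{itemize}
\item[A1.] $k\le\bar k$ and $(\beta,a)\in\mathcal{B}\times\mathcal{A}_k$. On a neighborhood of the closure of $\mathcal{X}_0$, the pair $(X,T)$ has a density $f_t(x)$, and the functions $f_t$ and $\pi_{t\ell}$ are positive and continuous.
\item[A2.] There is an open interval $\mathcal{S}$, containing $a_i+\beta^\top x$ for all cells $i$ and all $x$ in that neighborhood, on which $s\mapsto G_s\in H$ is continuous. Every finite subfamily of $\{G_s:s\in\mathcal{S}\}$ is linearly independent.
\item[A3.] $a$ is $m_1$-free. The constant $m_1=m_1(\bar k,\tau)\ge\max\{m_0,2\tau R_{\bar k}\}$ is fixed in Appendix \ref{app:id}.
\end{itemize}
The following assumptions are added for estimation and clustering:
\begin{itemize}
\item[A4.] The contrast graph is connected.
\item[A5.] The functions $f_t$, $\pi_{t\ell}$, and $s\mapsto G_s$ are three times continuously differentiable on the sets above. With $\dot G_s=\partial_sG_s$, every finite subfamily of $\{G_s,\dot G_s:s\in\mathcal{S}\}$ is linearly independent.
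\item[A6.] Each $G_s$ has a Lebesgue density $g(\cdot,s)$. For almost every $u\in(-\varrho,\varrho)$, the functions $\pi_{11},\dots,\pi_{1k}$ are linearly independent on the slice at $u$.
\end{itemize}

The independence condition in A5 is first-order identifiability in the sense of Ho and Nguyen (2016). It holds for smooth transformation models $G(y,s)=G_0(\Psi(y)-\mu(s))$ with $\Psi$ an increasing bijection and $\mu'\ne0$. There, the Fourier transform of a linear relation makes an exponential polynomial vanish near the origin, so its coefficients are zero. It also holds for natural exponential families with infinite support, because a nonzero real exponential polynomial has finitely many real zeros.

\subsection{Technical Lemmas}

Assumptions A1 and A2 are in force throughout this subsection.

\begin{aplemma}\label{lem:tri}
Consider finitely many finitely supported vector-valued functions on a set of sites, and a real height function $\Omega$ on the sites. Suppose that each function has a \emph{leading site}, meaning a point of its support that is strictly higher than the rest of its support. Suppose also that functions with the same leading site take linearly independent values there. Then the functions are linearly independent.
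\end{aplemma}
\begin{proof}
In a nontrivial linear relation, take a highest leading site $s$ among the functions involved. Those with another leading site vanish at $s$. Evaluating the relation at $s$ gives a contradiction.
\end{proof}

\begin{aplemma}\label{lem:slope}
If $b\in\mathcal{B}$, $b\ne\beta$, and $|u|\le\varrho$, then $V_t(b,u)$ has infinite dimension.
\end{aplemma}
\begin{proof}
The hyperplane $b^\top x=u$ meets $\mathcal{X}_0$ by (\ref{eq:segment}). Since $b_1=\beta_1=1$, the function $\beta^\top x$ takes infinitely many values on the intersection. With $\Omega(s)=s$, the leading site of $F_{x,t}$ is $a_{tk}+\beta^\top x$. Apply Lemma \ref{lem:tri}.
\end{proof}

\begin{aplemma}\label{lem:edge}
Assume A3. Let $c\in\mathcal{A}_j$ with $j\le\bar k$, and let $v$ be regular for $c$.
\begin{enumerate}
\item[(a)] For any real weights $(\omega_i)$ on the cells, there are functions $\Omega$ and $\Omega_1,\dots,\Omega_\tau$ such that
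\[
\Omega(u+a_i)=\Omega_{t(i)}(u)+\omega_i\quad\text{for every cell $i$ and every }u\in S_{t(i)}.
\]
\item[(b)] For adjacent cells $i$ and $l$,
\[
\dim W(v;\beta,c)\ge\big|(S_{t(i)}+a_i)\cup(S_{t(l)}+a_l)\big|.
\]
\end{enumerate}
\end{aplemma}
\begin{proof}
(a) Form a bipartite graph by joining each pair $(t,u)$, $u\in S_t$, to the sites $u+a_{t1},\dots,u+a_{tk}$. There are at most $\tau R$ such pairs. A simple cycle that passes through $(t,u)$ moves from a site $u+a_{t\ell}$ to a site $u+a_{t\ell'}$. Let $m$ be the sum of the arrays $e_{t\ell'}-e_{t\ell}$ along the cycle. Then $m$ has zero row sums, $\|m\|_1\le2\tau R$, and $m\cdot a=0$. By A3, $m=0$, and so $m\cdot\omega=0$. The prescribed increments thus sum to zero around every cycle, and the functions can be defined by summing along paths in each component.

(b) Take $\omega_i=\omega_l=1$ and all other weights zero. For $u\in S_{t(i)}$, an element of $V_{t(i)}(\beta,u)$ with $\lambda_i\ne0$ and $\lambda_l=0$ has leading site $u+a_i$. The same holds with $i$ and $l$ exchanged. Choose one element for each site in the union and apply Lemma \ref{lem:tri}.
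\end{proof}

\begin{aplemma}\label{lem:inverse}
Assume A3 and A4. Let $c\in\mathcal{A}_j$, $j\le\bar k$, be $m_0$-free, and suppose that $\dim W(v;\beta,c)\le R$ for some $v$ that is regular for $c$. Then there is an injective, row-preserving map $q$ from the cells of $a$ to the cells of $c$ such that $a_i-c_{q(i)}$ does not depend on $i$. Consequently, $j\ge k$ and $\sep(c)\le\sep(a)$, and $c=a$ if $j=k$.
\end{aplemma}
\begin{proof}
Since $m_0\ge4\tau N$, two integer arrays with the same row sums and with $\ell_1$-norms at most $2\tau N$ are equal whenever their products with $c$ are equal. We use this fact repeatedly. In particular, $|S_t|=\rho R$. If $a$ has a single cell, the map $q$ exists trivially, so assume that it has more.

\emph{Step 1: each edge corresponds to a difference of two entries of $c$.} Let $i$ and $l$ be adjacent. By Lemma \ref{lem:edge}(b), the sets $S_{t(i)}+a_i$ and $S_{t(l)}+a_l$ share at least $(2\rho-1)R>0$ points. Each shared point gives
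\[
a_i-a_l=m\cdot c,\qquad m=\alpha'-\alpha,\quad\alpha\in\Sigma_{t(i)},\quad\alpha'\in\Sigma_{t(l)},
\]
and $m$ is the same for all of them. Row $t$ of $m$ sums to $I(t=t(i))-I(t=t(l))$. Also $m\ne0$, by these row sums if $t(i)\ne t(l)$ and because $a_i\ne a_l$ otherwise. Hence the positive and negative parts $m^+$ and $m^-$ have the same total $D\ge1$.

If $j=1$, then $D=1$. If $j\ge2$, the shared points correspond to the arrays $\alpha\in\Sigma_{t(i)}$ with $\alpha\ge m^-$ entrywise. By (\ref{eq:count}), there are at most $\rho^{1+D}R$ of these. Since
\[
2\rho-1-\rho^3=(1-\rho)(\rho^2+\rho-1)>0\quad\text{for }3/4<\rho<1,
\]
we again have $D=1$. Thus there are unique distinct cells $q(i,l)$ and $q(l,i)$ of $c$, in rows $t(i)$ and $t(l)$ respectively, with
\begin{equation}
a_i-a_l=c_{q(i,l)}-c_{q(l,i)}.\label{eq:root}
\end{equation}
The rows are determined by the row sums of $m$ when $\tau\ge2$, and there is only one row when $\tau=1$.

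\emph{Step 2: the cell $q(l,i)$ does not depend on $i$.} Suppose that $l$ has neighbors $i$ and $i'$ for which $q=q(l,i)$ and $q'=q(l,i')$ differ. Both lie in row $t(l)$, so $j\ge2$. Put $Z=S_{t(l)}+a_l$. For $\alpha\in\Sigma_{t(i)}$, equation (\ref{eq:root}) gives
\begin{equation}
v+\alpha\cdot c+a_i=v+(\alpha+e_{q(i,l)}-e_q)\cdot c+a_l.\label{eq:shift}
\end{equation}
The array on the right has the row sums of $\Sigma_{t(l)}$, so this site lies in $Z$ exactly when $\alpha_q\ge1$. The same statement holds for $(i',q')$.

Apply Lemma \ref{lem:edge}(a) with $\omega_l=2$, $\omega_i=\omega_{i'}=1$, and all other weights zero. Then raise the height of every site outside $Z$ by $1/2$. We exhibit three families of leading sites of elements of $W(v;\beta,c)$.
\begin{itemize}
\item For $u\in S_{t(l)}$, take an element of $V_{t(l)}(\beta,u)$ with $\lambda_l\ne0$. Its leading site is $u+a_l$, since its other sites have height at most $\Omega_{t(l)}(u)+3/2$. This gives all $\rho R$ sites of $Z$.
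\item Let $u=v+\alpha\cdot c$, where $\alpha\in\Sigma_{t(i)}$, $\alpha_q=0$, and $\alpha_{q'}\ge1$. Take an element of $V_{t(i)}(\beta,u)$ with $\lambda_i\ne0$ and $\lambda_l=0$. Relative to $\Omega_{t(i)}(u)$, the site $u+a_i\notin Z$ has height $3/2$. If $t(i')=t(i)$, the site $u+a_{i'}$ lies in $Z$ and has height $1$. The remaining sites in the support have height at most $1/2$. The leading site is therefore $u+a_i$.
\item The third family is obtained from the second by exchanging $(i,q)$ and $(i',q')$.
\end{itemize}
In the form (\ref{eq:shift}), the arrays of the three families have, respectively, no negative entry, a negative entry only at $q$, and a negative entry only at $q'$. The families are thus disjoint.

By (\ref{eq:count}), more than $(3/4)^2R$ arrays in $\Sigma_{t(i)}$ have $\alpha_{q'}\ge1$, and a fraction at least $1-\rho$ of these have $\alpha_q=0$. The same count applies to the third family. Lemma \ref{lem:tri} now gives
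\[
\dim W(v;\beta,c)\ge\rho R+\tfrac98(1-\rho)R>R,
\]
which is a contradiction.

\emph{Step 3: conclusion.} Write $q(l)$ for the common value of $q(l,i)$. By (\ref{eq:root}), $a_i-c_{q(i)}$ is unchanged along each edge, and so it is constant by A4. The map $q$ is injective because the entries in each row of $a$ are distinct. Through $q$, every contrast for $a$ becomes a contrast for $c$ with the same norm and the same value, so $\sep(c)\le\sep(a)$. If $j=k$, the ordering of the rows and $a_{11}=c_{11}=0$ give $c=a$.
\end{proof}

For $x_*\in\mathbb{R}^{p-1}$, let $x=x(b,u,x_*)$ be the point whose last $p-1$ coordinates are $x_*$ and which satisfies $b^\top x=u$. Define
\begin{equation}
M_t(b,u)=\int F_{x,t}\otimes\psi(x)\,f_t(x)\,dx_*,\label{eq:M}
\end{equation}
with the integral omitted when $p=1$. Let $\MM_j(v;b,c)$ be formed from these blocks in the same way as $\widehat\MM_j$.

\begin{aplemma}\label{lem:op}
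The closure of the range of $M_t(b,u)$ is $V_t(b,u)$. Under A5, $M_t$ is three times continuously differentiable in Hilbert--Schmidt norm. In that norm, uniformly over compact sets of $(b,u)$ with $b_1=1$,
\[
\|\E\widehat M_t-M_t\|=O(h^2)\quad\text{and}\quad\|\widehat M_t-M_t\|=O_p\big(n^{-1/3}\sqrt{\log n}\big).
\]
\end{aplemma}
\begin{proof}
An element $\varphi\in H$ is orthogonal to the range exactly when $\int\langle\varphi,F_{x,t}\rangle\chi(x)f_t(x)e^{x^\top z}dx_*=0$ for $z\in[0,1]^p$. By uniqueness of Laplace transforms and continuity, this means that $\langle\varphi,F_{x,t}\rangle=0$ on $\mathcal{X}_0\cap\{b^\top x=u\}$. This proves the first claim.

Smoothness follows by differentiating (\ref{eq:M}) under the integral. The bias bound follows from $\E\widehat M_t(b,u)=\int K_h(u'-u)M_t(b,u')du'$ and the symmetry of $K$.

For the stochastic term we use Bernstein's inequality in Hilbert space (Pinelis, 1994). If $U_i$ are independent and centered, $\|U_i\|\le L$, and $\sum_i\E\|U_i\|^2\le\sigma^2$, then
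\[
P\Big(\Big\|\sum_iU_i\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sigma^2+2Lz/3}\Big).
\]
The summands of $\widehat M_t$ have norm $O(1/h)$, second moment $O(1/h)$, and Lipschitz constant $O(1/h^2)$ in $(b,u)$. A union bound over an $n^{-2}$-net gives the uniform rate $\{\log n/(nh)\}^{1/2}$.
\end{proof}

Write $\MM(v;\theta)=\MM_k(v;\theta)$ and $\MM(v)=\MM(v;\theta^{\rm o})$. Let $P(v)$ and $Q(v)$ project onto the ranges of $\MM(v)$ and its adjoint. Let $E_d(v)$ be the derivative of $\MM(v;\theta)$ at $\theta^{\rm o}$ in direction $d$, and put $D_d=(I-P)E_d(I-Q)$.

\begin{aplemma}\label{lem:local}
Assume A3--A5, and let $v$ be regular for $a$. There is a constant $c_0>0$ such that
\begin{equation}
\sigma_{R_k+1}\big(\MM(v;\theta)\big)\ge c_0\|\theta-\theta^{\rm o}\|\label{eq:local}
\end{equation}
for all $\theta$ near $\theta^{\rm o}$. Moreover, $D_d(v)\ne0$ for every $d\ne0$.
\end{aplemma}
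\begin{proof}
Take $j=k$. If (\ref{eq:local}) fails, there are $\varepsilon_m\downarrow0$ and unit vectors $d_m\to d$ with $\sigma_{R+1}(\MM(v;\theta^{\rm o}+\varepsilon_md_m))=o(\varepsilon_m)$. Write $d=(\dot b,\dot c)$, where $\dot b_1=0$ and $\dot c_{11}=0$.

The $R$ sites $v+\gamma\cdot a$, $\gamma\in\Sigma$, are distinct. By A5, there are $\varphi_{\gamma0},\varphi_{\gamma1}\in H$ forming a dual system to the $2R$ vectors $G_{v+\gamma\cdot a},\dot G_{v+\gamma\cdot a}$. Define $L_m:H\to(\mathbb{R}^2)^\Sigma$ by
\[
(L_mz)(\gamma)=\big(\langle\varphi_{\gamma0},z\rangle,\ \varepsilon_m^{-1}\langle\varphi_{\gamma1},z\rangle\big).
\]
Since $\|L_m\|=O(1/\varepsilon_m)$, we have $\sigma_{R+1}(L_m\MM(v;\theta^{\rm o}+\varepsilon_md_m))\to0$.

On the hyperplane that defines block $(t,\alpha)$ at the perturbed parameter,
\[
\beta^\top x=v+\alpha\cdot a+\varepsilon_m\{\zeta_\alpha(x)+o(1)\},\qquad\zeta_\alpha(x)=\alpha\cdot\dot c-\dot b^\top x,
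\]
uniformly over $x\in\mathcal{X}_0$. A first-order expansion of $G_s$ in (\ref{eq:M}) shows that $L_m\MM(v;\theta^{\rm o}+\varepsilon_md_m)$ converges in norm. The limit is obtained from $\MM(v)$ by replacing $F_{x,t}$ in block $(t,\alpha)$ with the function
\begin{equation}
\gamma\longmapsto\sum_{\ell=1}^k\pi_{t\ell}(x)\,I(\gamma=\alpha+e_{t\ell})\,\big(1,\zeta_\alpha(x)\big).\label{eq:jet}
\end{equation}
The limit has rank at most $R$. As in Lemma \ref{lem:op}, its range is the span of the functions (\ref{eq:jet}), where $x$ runs over the slice at $v+\alpha\cdot a$. We show that this span has dimension at least $2\rho R>R$.

Suppose first that $\dot b\ne0$, so that $\zeta_\alpha$ is nonconstant on every slice. Use the height $\Omega(\gamma)=\gamma_{11}$. For each $\alpha\in\Sigma_1$, choose two points of the slice with different values of $\zeta_\alpha$. They give two functions with leading site $\alpha+e_{11}$ and independent values there. Lemma \ref{lem:tri} yields $2\rho R$ independent functions.

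Suppose next that $\dot b=0$. Then $\dot c$ is nonconstant, so by A4 there are adjacent cells $i$ and $l$ with $\dot c_i\ne\dot c_l$. Use the height $\Omega(\gamma)=\gamma_i+\gamma_l$. Now $\zeta_\alpha$ is constant. By regularity, for each $\alpha\in\Sigma_{t(i)}$ the span contains a function with leading site $\gamma=\alpha+e_i$ and value $(1,\gamma\cdot\dot c-\dot c_i)$ there. Likewise, each $\alpha\in\Sigma_{t(l)}$ gives the leading site $\gamma=\alpha+e_l$ with value $(1,\gamma\cdot\dot c-\dot c_l)$. At a shared leading site these two values are independent. Lemma \ref{lem:tri} again yields $2\rho R$ independent functions. This proves (\ref{eq:local}).

Finally, suppose that $D_d=0$. Let $\MM^+$ be the Moore--Penrose inverse of the finite-rank operator $\MM=\MM(v)$. Then $E_d=E_dQ+PE_d(I-Q)$, and so
\[
(I+\varepsilon E_d\MM^+)\,\MM\,\big(I+\varepsilon\MM^+E_d(I-Q)\big)=\MM+\varepsilon E_d+O(\varepsilon^2)=\MM(v;\theta^{\rm o}+\varepsilon d)+O(\varepsilon^2).
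\]
The left side has rank at most $R$. By (\ref{eq:local}), $d=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

\subsubsection*{(Identification under a connected contrast graph)}

Consider a representation of order $j\le k$ with coefficients $(b,c)$ and distribution $G'$. By Fubini's theorem, for almost every $u$, the function $F_{x,t}$ lies in the span of the $G'_{u+c_{t\ell}}$ for almost every $x\in\mathcal{X}_0$ with $b^\top x=u$. This span is closed and $F_{x,t}$ is continuous in $x$, so
\begin{equation}
V_t(b,u)\subset\spn\{G'_{u+c_{t1}},\dots,G'_{u+c_{tj}}\}\quad\text{for almost every }u.\label{eq:incl}
\end{equation}
It follows that $\dim W(v;b,c)\le|S|\le R$ for almost every $v\in(-v_0,v_0)$. Lemma \ref{lem:slope} gives $b=\beta$. Fix such a $v$ that is also regular for $c$. By Lemma \ref{lem:inverse}, it remains to show that $j=k$ and that $c$ is $m_0$-free.

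We first show that $|S_t|\ge\rho|S|$ for any $c$, using lexicographic representatives as in Nathanson and Ruzsa (2002). Let $\mathcal{L}\subset\Sigma$ contain the lexicographically least array for each value of $\alpha\cdot c$, and define $\mathcal{L}_t\subset\Sigma_t$ similarly. If $\alpha\in\mathcal{L}$ and $\alpha_{t\ell}>0$, then $\alpha-e_{t\ell}\in\mathcal{L}_t$, because the order is translation invariant. Therefore
\[
N|S|=\sum_{\alpha\in\mathcal{L}}\sum_{\ell=1}^j\alpha_{t\ell}\le\sum_{\alpha\in\mathcal{L}_t}\sum_{\ell=1}^j(\alpha_{t\ell}+1)=(N+j-1)|S_t|.
\]

Since $2\rho>1$, Lemma \ref{lem:edge}(b) shows that $S_{t(i)}+a_i$ meets $S_{t(l)}+a_l$ whenever $i$ and $l$ are adjacent. Hence $a_i-a_l=m\cdot c$ for an integer array $m$ with $\|m\|_1\le6\bar k\tau$ and row sums $I(t=t(i))-I(t=t(l))$. Let $\Delta a=(a_{t\ell}-a_{t1})_{t\le\tau,\,\ell\ge2}\in\mathbb{R}^{\tau(k-1)}$, and define $\Delta c$ similarly. Summing along a path from $(t,1)$ to $(t,\ell)$ cancels the row sums. This gives
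\[
\Delta a=U\Delta c
\]
for an integer matrix $U$ with entries bounded by $6\bar k^2\tau^2$ in absolute value.

If $j<k$, then $\Delta a$ lies in the range of $U$, a proper rational subspace of $\mathbb{R}^{\tau(k-1)}$. If $j=k$ and $c$ is not $m_0$-free, then $z^\top\Delta c=0$ for a nonzero integer vector $z$ with $\|z\|_1\le m_0$. In that case $\Delta a$ lies in $U(z^\perp)$, which is again a proper rational subspace.

As $j\le k\le\bar k$, $U$, and $z$ vary, only finitely many subspaces arise. Choose a nonzero integer normal vector for each. \emph{We fix $m_1$ to be the maximum of $m_0$, $2\tau R_{\bar k}$, and twice the $\ell_1$-norms of these vectors.} In either case above, $m\cdot a=0$ for a contrast with $\|m\|_1\le m_1$, contrary to A3. This proves (i).

\subsubsection*{(Failure of identification)}

If $\pi_{1\ell}(x)=\pi^*_\ell(\beta^\top x)$, then $G^*(y,u)=\sum_\ell\pi_\ell^*(u)G(y,u+a_{1\ell})$ gives a representation of order one.

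Under the density condition, let $g^*(\cdot,u)$ be the density of $G^*(\cdot,u)$. Outside the range of the index, set it equal to any one of these densities. Then $g^*(y,u)\le\Lambda g^*(y,u')$ for all $u$ and $u'$. For $j\ge2$ and $c\in\mathcal{A}_j$, define
\[
(\mathcal{T}g)(y,u)=\frac1{j-1}\sum_{\ell=2}^jg(y,u+c_{1\ell}),\qquad g'=(1+\eta)\sum_{m=0}^\infty(-\eta\mathcal{T})^mg^*,
\]
where $0<\eta<1/(1+\Lambda)$. Then $g'\ge(1+\eta)\{1-\Lambda\eta/(1-\eta)\}g^*\ge0$, and $g'(\cdot,u)$ integrates to one. The identity $g^*=(g'+\eta\mathcal{T}g')/(1+\eta)$ is a representation of order $j$ with intercepts $c$. This proves (ii).

\subsubsection*{(The dichotomy)}

By (i), it suffices to consider $\tau=1$. If cells $i$ and $l$ are not adjacent, then $\pi_i/\pi_l$ is constant on the slice at $u$ for all $u$ in some interval. For each direction $z\perp\beta$, the analytic function $\pi_l\partial_z\pi_i-\pi_i\partial_z\pi_l$ then vanishes on an open set, and hence everywhere. Thus nonadjacency means that $\pi_i/\pi_l$ is a function of $\beta^\top x$ on $\mathcal{X}_0$, and this is an equivalence relation.

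If there are two or more equivalence classes, the contrast graph is complete multipartite and therefore connected. If there is one class, then $\pi_l=1/\sum_i(\pi_i/\pi_l)$ is a function of $\beta^\top x$ on $\mathcal{X}_0$, and by analyticity on $\mathbb{R}^p$. For $k\ge2$, the conclusions of (i) and (ii) are incompatible. This proves (iii).

\subsubsection*{(Proof of Remark \ref{rem:full})}

The proofs of (\ref{eq:incl}) and $b=\beta$ did not use A3. Since $\dim V_t(\beta,u)=k$ for almost every $u\in(-\varrho,\varrho)$, we have $j=k$, and (\ref{eq:incl}) is an equality. For almost every $s$ near zero, $G'_s$ therefore belongs to $V_t(\beta,s-c_{t\ell})$ for all $(t,\ell)$. Any site $s'$ in the support of its expansion satisfies $s'-s+c_{t\ell}\in\{a_{t1},\dots,a_{tk}\}$ for all $(t,\ell)$. The ordering and normalization give $c=a$. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{app:est}

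\subsubsection*{(Consistency of $\hat k$ and the rate of $\tilde\theta$)}

Let $\mathcal{E}_n$ be the event that $\|\widehat\MM_j-\MM_j\|\le\epsilon_n/2$ for all $j\le\bar k$, $|v|\le v_0$, and $(b,c)\in\mathcal{B}\times\mathcal{A}_j$. By Lemma \ref{lem:op}, $P(\mathcal{E}_n)\to1$. Singular values are Lipschitz in the operator. By (\ref{eq:rank}), a net point within $1/n$ of the truth is therefore accepted on $\mathcal{E}_n$ for large $n$. Since $\sep$ is Lipschitz,
\[
\hat k+1/\sep(\tilde a)\le k+1/\sep(a)+o(1).
\]

Take any sequence of outcomes in $\mathcal{E}_n$. By compactness, every subsequence has a further subsequence along which $\hat k=j$ is constant and $(\tilde\beta,\tilde a)\to(b,c)$. The limit satisfies
\begin{equation}
j+1/\sep(c)\le k+1/\sep(a),\label{eq:cx}
\end{equation}
so $c$ is $m_0$-free and belongs to $\mathcal{A}_j$. It also satisfies $\sigma_{R_j+1}(\MM_j(v;b,c))=0$ for $|v|\le v_0$, which is (\ref{eq:rank}). Lemmas \ref{lem:slope} and \ref{lem:inverse} give $b=\beta$, $j\ge k$, and $\sep(c)\le\sep(a)$. By (\ref{eq:cx}), $j=k$, and hence $c=a$.

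Thus $P(\hat k=k)\to1$ and $\tilde\theta$ is consistent. Applying (\ref{eq:local}) at one regular $v$ gives $c_0\|\tilde\theta-\theta^{\rm o}\|\le2\epsilon_n$ with probability tending to one. Consequently,
\begin{equation}
\|\tilde\theta-\theta^{\rm o}\|+\sup_{|v|\le v_0}\|\widetilde\MM(v)-\MM(v)\|=O_p(\epsilon_n).\label{eq:pilot}
\end{equation}

\subsubsection*{(Convergence of the auxiliary estimators)}

Let $r$ be the largest rank of $\MM(v)$ over $|v|<\sep(a)/2$, so that $1\le r\le R_k$. Define
\[
\kappa(v)=(\sep(a)-2|v|)_+\,\sigma_r(\MM(v)),\qquad w=(\kappa-\tfrac12\sup\kappa)_+,\qquad\mathcal{V}=\{v:\kappa(v)\ge\tfrac14\sup\kappa\}.
\]
By (\ref{eq:pilot}), both $\sup|\tilde\kappa_r-\kappa|$ and $\sup\tilde\kappa_{r+1}$ are $O_p(\epsilon_n)$. With probability tending to one, therefore, $\tilde r=r$ and $\tilde w$ is supported in $\mathcal{V}$. Also $\sup|\tilde w-w|=o_p(1)$. On the compact set $\mathcal{V}$, the rank of $\MM(v)$ is $r$ and its $r$th singular value is bounded away from zero.

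We use the following form of Wedin's (1972) bound. If $M$ has rank $r$ and $\|M'-M\|\le\sigma_r(M)/4$, then the projections onto their leading $r$ left, or right, singular vectors differ by at most a constant times $\|M'-M\|/\sigma_r(M)$. Hence $P$ and $Q$ are continuous on $\mathcal{V}$. Uniformly over $v\in\mathcal{V}$ and unit vectors $d$,
\begin{equation}
\|\widetilde P-P\|+\|\widetilde Q-Q\|=O_p(\epsilon_n),\qquad\|\widetilde E_d-E_d\|=O_p(\epsilon_n/\delta_n+\delta_n^2)=O_p(\epsilon_n^{2/3}).\label{eq:aux}
\end{equation}
The second bound follows from Lemma \ref{lem:op}, equation (\ref{eq:pilot}), and the error of a central difference.

With $v_\alpha=\beta^\top x-\alpha\cdot a$, define
\begin{equation}
d^\top Jd'=\int w\langle D_d,D_{d'}\rangle\,dv,\qquad d^\top\xi(x,t,y)=\sum_{\alpha\in\Sigma_t}w(v_\alpha)\big\langle D_{d,t\alpha}(v_\alpha)\psi(x),\iota(y)\big\rangle.\label{eq:Jxi}
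\end{equation}
The function $wD_d$, extended by zero, is uniformly continuous. By (\ref{eq:pilot}) and (\ref{eq:aux}), $\widetilde J\to J$ and $\sup\|\tilde\xi-\xi\|\to0$ in probability. The nonempty open set $\{w>0\}$ contains a point that is regular for $a$, so $J$ is positive definite by Lemma \ref{lem:local}. Finally, $\xi$ is bounded and $\E[d^\top\xi]=\int w\langle D_d,\MM\rangle\,dv=0$.

\subsubsection*{(Asymptotic normality)}

Let $\E_1$ denote expectation over a new observation given the first half of the sample. By Lemma \ref{lem:op} and a Taylor expansion,
\begin{align*}
\E_1[d^\top\tilde\xi]&=\int\tilde w(v)\big\langle\widetilde D_d(v),\MM(v;\tilde\theta)\big\rangle\,dv+O_p(h^2)\\
&=\int\tilde w\big\langle\widetilde D_d,\MM\big\rangle\,dv+\int\tilde w\big\langle\widetilde D_d,E_{\tilde\theta-\theta^{\rm o}}\big\rangle\,dv+O_p(\epsilon_n^2).
\end{align*}
Since $\MM=P\MM Q$, the first integrand involves a product of two estimation errors:
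\[
\langle\widetilde D_d,\MM\rangle=\big\langle\widetilde E_d,(P-\widetilde P)\MM(Q-\widetilde Q)\big\rangle=O_p(\epsilon_n^2).
\]
In the second integral, replacing $E_{\tilde\theta-\theta^{\rm o}}$ by $\widetilde E_{\tilde\theta-\theta^{\rm o}}$ costs $O_p(\epsilon_n^{5/3})$, and $\langle\widetilde D_d,\widetilde E_{d'}\rangle=\langle\widetilde D_d,\widetilde D_{d'}\rangle$. Because $\epsilon_n^{5/3}=o(n^{-1/2})$,
\[
\E_1\tilde\xi=\widetilde J(\tilde\theta-\theta^{\rm o})+o_p(n^{-1/2}).
\]
Chebyshev's inequality, applied conditionally on the first half, gives $(\mathbb{P}_2-\E_1)(\tilde\xi-\xi)=o_p(n^{-1/2})$. Hence
\[
\tilde\theta-\widetilde J^{-1}\mathbb{P}_2\tilde\xi-\theta^{\rm o}=-J^{-1}\mathbb{P}_2\xi+o_p(n^{-1/2}).
\]
Averaging with the exchanged version yields
\[
\sqrt n(\hat\theta-\theta^{\rm o})=-\frac1{\sqrt n}\sum_{i=1}^nJ^{-1}\xi(X_i,T_i,Y_i)+o_p(1),
\]
and the central limit theorem applies. The variance estimator is consistent by the law of large numbers and the convergence of $\widetilde J$ and $\tilde\xi$.

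\subsubsection*{(Positive definiteness of the limiting variance)}

Suppose that $d^\top\xi=0$ almost surely. For fixed $t$, the sets $\{w>0\}+\alpha\cdot a$, $\alpha\in\Sigma_t$, are disjoint, because $w$ vanishes for $|v|\ge\sep(a)/2$. Each summand of $d^\top\xi$ in (\ref{eq:Jxi}) therefore vanishes almost surely.

Fix $(t,\alpha)$, and put $z=w(v_\alpha)D_{d,t\alpha}(v_\alpha)\psi(x)\in H$ and $\varphi(y)=\langle z,\iota(y)\rangle=\int_y^\infty z\,d\nu$. The membership probabilities are positive. So, for almost every $x\in\mathcal{X}_0$, we have $\int|\varphi|\,dG_s=0$ at each $s=a_{t\ell}+\beta^\top x$.

The function $\varphi$ is absolutely continuous, and $|\varphi|(y)=\int_y^\infty z\operatorname{sgn}(\varphi)\,d\nu$. Thus $s'\mapsto\int|\varphi|\,dG_{s'}=\langle z\operatorname{sgn}(\varphi),G_{s'}\rangle$ is differentiable. It is nonnegative and vanishes at $s$, so it is $o(|s'-s|)$. It also dominates $|\langle z,G_{s'}\rangle|$. Hence $\langle z,G_s\rangle=\langle z,\dot G_s\rangle=0$, and therefore $\langle z,\partial_{x_1}F_{x,t}\rangle=0$.

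Differentiating (\ref{eq:M}) shows that block $(t,\alpha)$ of $E_d(v)$ is
\[
\int\zeta_\alpha(x)\big[\partial_{x_1}F_{x,t}\otimes\psi(x)f_t(x)+F_{x,t}\otimes\partial_{x_1}\{\psi(x)f_t(x)\}\big]\,dx_*,
\]
where $x=x(\beta,v+\alpha\cdot a,x_*)$ and $\zeta_\alpha$ is as in Lemma \ref{lem:local}. We have just shown that the first term is orthogonal to $w(v)D_{d,t\alpha}(v)$ for almost every $(v,x_*)$. The second term is also orthogonal to it, because $F_{x,t}$ lies in the range of $P(v)$. It follows that $d^\top Jd=\int w\langle D_d,E_d\rangle\,dv=0$, and so $d=0$. \qed

\subsection{Proof of Theorem \ref{thm:bayes}}\label{app:bayes}

For $x\in\mathcal{X}_1$ and $s=a_{t\ell}+\beta^\top x$, both $s$ and $s-a_{1k}$ lie in $(-\varrho,\varrho)$. For almost every such $x$, assumption A6 shows that the two spaces in (\ref{eq:cap}) have dimension $k$ and that (\ref{eq:cap}) holds, for all $(t,\ell)$.

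A representation of order $k$ has coefficients $(\beta,a)$ by Theorem \ref{thm:id}. Comparing dimensions shows that (\ref{eq:incl}) is an equality for $t=1$. For almost every $x\in\mathcal{X}_1$, the function $G'_s$ therefore lies in the intersection (\ref{eq:cap}). Being a distribution function, it equals $G_s$. The membership probabilities then agree by A2. This proves the first assertion.

For the second, fix $(x,t)$ as in the first paragraph and put $s_\ell=a_{t\ell}+\beta^\top x$. By Theorem \ref{thm:est}, Lemma \ref{lem:op}, and Wedin's bound, $\widehat\Pi(\hat s_\ell)+\widehat\Pi(\hat s_\ell-\hat a_{1\hat k})$ is within $O_p(\epsilon_n)$ of the sum of the projections onto $V_1(\beta,s_\ell)$ and $V_1(\beta,s_\ell-a_{1k})$. That sum has finite rank. By (\ref{eq:cap}), its largest eigenvalue, $2$, is simple, with eigenvector $G_{s_\ell}$. Up to a sign, which cancels in (\ref{eq:score}),
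\[
\hat z_\ell=G_{s_\ell}/\|G_{s_\ell}\|+O_p(\epsilon_n).
\]

The local average $\widehat F_{x,t}$ uses a number of observations of order $\sqrt n$ from a shrinking neighborhood of $x$. It therefore converges to $F_{x,t}$ in probability. Since $G_{s_1},\dots,G_{s_k}$ are linearly independent, $\hat\lambda_\ell\to\pi_{t\ell}(x)\|G_{s_\ell}\|$ in probability.

For fixed $y$, the integral in (\ref{eq:score}) is a linear functional on $H$ of norm $O((\log n)^{3/2})$. Its value at $G_{s_\ell}$ is $\int K_{h'}(y-y')g(y',s_\ell)\,dy'$, which tends to $g(y,s_\ell)$ at every Lebesgue point. Thus (\ref{eq:score}) converges in probability to $\pi_{t\ell}(x)g(y,s_\ell)$ for almost every $(x,t,y)$ with $x\in\mathcal{X}_1$.

At each such point, $\widehat C$ maximizes the true posterior probability with probability tending to one. The conditional excess risk is at most one, so Fubini's theorem and bounded convergence complete the proof. \qed

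\end{document}
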